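# Graphical Models for Permutations: Positive Markov Distributions Factor over Cliques when $n>3(\Delta+1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models rest on the Hammersley–Clifford theorem, which turns conditional independence into a factorization over cliques. That theorem does not apply to permutations, where mutual exclusivity forbids changing one variable at a time. We prove a replacement. Call two sets of variables conditionally independent if they are independent given the other variables and the set of values that each receives. We show that every strictly positive distribution on $S_n$ which is Markov in this sense for a graph of maximum degree at most $\Delta$ factors over its cliques, provided $n>3(\Delta+1)$. There is a counterexample whenever $3\le n\le 3(\Delta+1)$. Factorization also holds, with no degree bound, if every three vertices have two common non-neighbors. For injections, the analogous theorem holds for every graph once three values are spare, and two do not suffice. The proofs use the regularity of vector bundles on projective space. For larger $n$, we also prove a stability bound and recover the minimal graph from exact low-order marginals.

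## 1 Introduction

Distributions over permutations describe rankings, matchings, and the assignment of identities to tracks. An arbitrary distribution on $S_n$ has $n!-1$ parameters, so any usable model needs structure. In most of machine learning, that structure is conditional independence. The Hammersley–Clifford theorem (Hammersley and Clifford, 1971; Besag, 1974) says that a positive distribution on a product space is Markov for a graph exactly when it is a product of clique potentials.

Huang et al. (2009) studied *full* independence on $S_n$. They described its effect on Fourier coefficients, used it to split large tracking problems, and closed by asking for an understanding of conditional independence. Two obstacles stand in the way:

- Ordinary independence of two complementary sets of variables forces each set to occupy a fixed set of values. It therefore never holds when all permutations are possible.
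- The classical proof changes one variable at a time, which never turns a permutation into a permutation. On restricted supports the theorem is false in general (Moussouris, 1974; Geiger et al., 2006; Chandgotia and Meyerovitch, 2016).

The first obstacle is a matter of definition. Suppose that we know which two tracks hold Alice and Bob, which two hold Cathy and David, and where everyone else is. We can then ask whether the order of the first pair tells us anything about the order of the second.

The second obstacle is real, since we will see that the theorem fails for some graphs. Our main result is that it holds for all graphs up to an exact degree threshold. For these graphs, *the positive Markov distributions on $S_n$ are precisely the ordinary positive Markov random fields conditioned on mutual exclusivity*.

Our contributions are as follows.

- We prove that positive Markov distributions factor over cliques if $n>3(\Delta+1)$, or if every three vertices have two common non-neighbors (Theorem 4). The numbers in both conditions are best possible (Section 6).
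- We prove the corresponding theorem for injections, for every graph, when at least three values are spare (Theorem 7).
- For $n\ge128(\Delta+1)^3$, we show that a nearly Markov log-probability is close in mean square to one that factors, with optimal dependence on $n$ (Theorem 13).
- For $n\ge 6\Delta+4$, we show that the minimal graph of degree at most $\Delta$ is unique, and we compute it from exact marginals of order $4\Delta+4$ (Theorem 14).

**Earlier work.** Conditioning on a set of values goes back to the L-decomposable ranking models of Critchlow et al. (1991). The closest work is that of Csiszár (2007, 2009), who relates such statements to log-linear models. She shows, in different terms, that for $n\ge4$ a positive distribution with this independence across every bipartition is a product of single-variable factors. This is the case of our theorem in which the graph has no edges.

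Riffled independence (Huang and Guestrin, 2012) and the ranking networks of Pérez (2026) place independence on other encodings of a ranking. Lattice fields with conserved counts are studied by Georgii (1979). Bannai et al. (2024) study the related problem of integrating local differences on infinite graphs.

## 2 Conditional independence on permutations

Let $V$ be a set of $n$ variables. A permutation is a bijection $\sigma$ from $V$ to the *values* $\{1,\dots,n\}$. For $A\subset V$, we write $\sigma_A$ for the restriction of $\sigma$ and $\sigma(A)$ for the unordered set of its values. We write $S_A$ for the group of permutations of $A$. A distribution $h$ is *positive* if $h(\sigma)>0$ for every permutation $\sigma$.

**Definition 1.** Let $A,B,C$ partition $V$. We write $A\perp B$ if $\sigma_A$ and $\sigma_B$ are independent under $h$ given $\sigma_C$ and $\sigma(A)$.

Equivalently, $h$ factors in the sense of Huang et al. (2009) on every coset of $S_A\times S_B$.

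**Definition 2.** Let $G$ be a graph on $V$. Two disjoint sets are *separated* if no edge joins them. A distribution is *Markov* for $G$ if $A\perp B$ for all separated $A,B$. A function is a *clique sum* if it has the form $\sum_K\phi_K(\sigma_K)$, where $K$ ranges over the cliques of $G$, including the empty one. A positive distribution $h$ is *Gibbs* if $\log h$ is a clique sum.

Let $N[S]$ consist of the vertices of $S$ and their neighbors. Write
$$Z(S)=V\setminus N[S]$$
for the set of common non-neighbors. We drop braces, writing for example $Z(k,l)$.

**Definition 3.** A graph is *roomy* if at least one of the following holds:

- (a) $|Z(S)|\ge2$ whenever $|S|\le3$;
- (b) its maximum degree $\Delta$ satisfies $n>3(\Delta+1)$.

Both conditions are preserved when edges are deleted, and both force $n\ge4$. Condition (a) allows dense graphs. By a union bound, it holds for a uniformly random graph with probability tending to one.

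**Theorem 4.** *Let $G$ be roomy. A positive distribution on $S_n$ is Markov for $G$ if and only if it is Gibbs for $G$.*

The proof removes one edge at a time. Section 3 treats the graph with no edges, Section 4 supplies the algebraic tools, and Section 5 carries out the induction.

## 3 Swap conditions

For a function $F$ on permutations and distinct $i,j\in V$, let
$$D_{ij}F(\sigma)=F(\sigma)-F(\sigma\circ(i\,j)).$$
When $F=\log h$, this is the log-odds of swapping the values at $i$ and $j$. Operators belonging to disjoint pairs commute.

**Lemma 5.** *For positive $h$ and $F=\log h$, the following are equivalent:*

1. *$h$ is Markov for $G$;*
2. *$D_{ij}D_{kl}F=0$ whenever $\{i,j\}$ and $\{k,l\}$ are separated;*
3. *each $D_{ij}F$ is unchanged by permuting the values on $Z(i,j)$.*

*Every clique sum satisfies (2).*

*Proof.* Statement (2) says that $\{i,j\}\perp\{k,l\}$, so (1) implies (2). Transpositions generate $S_{Z(i,j)}$, so (2) implies (3).

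Assume (3), and let $A,B$ be separated. Write $\alpha\in S_A$ as a product of transpositions and telescope. This gives $F(\sigma\alpha\beta)-F(\sigma\beta)=F(\sigma\alpha)-F(\sigma)$ for every $\beta\in S_B$, which is (1).

Finally, no clique meets both of two separated pairs. ∎

Thus Gibbs distributions are Markov. We call any function satisfying (2) a *Markov function*.

In the Fourier domain, with $\hat F_\lambda=\sum_\sigma F(\sigma)\rho_\lambda(\sigma)$, condition (2) reads
$$\hat F_\lambda\,\bigl(I-\rho_\lambda(i\,j)\bigr)\bigl(I-\rho_\lambda(k\,l)\bigr)=0\qquad\text{for every partition }\lambda .$$
We use standard facts about the irreducibles $\rho_\lambda$ from Diaconis (1988) and Sagan (2001).

**Lemma 6** (cf. Csiszár, 2009)**.** *If $G$ has no edges and $n\ge4$, every Markov function has the form $\sum_i\phi_i(\sigma_i)$.*

*Proof.* The set of operators $D_{ij}D_{kl}$ is now closed under conjugation. Hence $\hat F_\lambda$ can be nonzero only if all of them vanish in $\rho_\lambda$. This means that the restriction of $\rho_\lambda$ to $S_2\times S_2$ does not contain $\mathrm{sgn}\otimes\mathrm{sgn}$.

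By the Littlewood–Richardson and branching rules, $\lambda$ then contains none of $(2,2)$, $(2,1,1)$ and $(1,1,1,1)$. For $n\ge 4$ this leaves only $(n)$ and $(n-1,1)$. These are the frequencies of the functions $\sum_i\phi_i(\sigma_i)$. ∎

## 4 Factorization with spare values

We first study a setting in which single variables can move. Let $U$ be a set of variables and suppose there are $|U|+r$ values. An injection of $U$ into the values leaves $r$ of them *spare*, as when there are more tracks than people.

Let $f$ be a real function on injections. Take distinct $x,y\in U$, four distinct values $a,a',b,b'$, and an injection $\tau$ of $U\setminus\{x,y\}$ avoiding those values. Define the *rectangle*
$$\square_{xy}f(\tau;a,a';b,b')=f(\tau,a,b)-f(\tau,a',b)-f(\tau,a,b')+f(\tau,a',b'),$$
where the last two arguments of $f$ are the values at $x$ and $y$. For a log-probability, this is a conditional log odds ratio.

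**Theorem 7.** *Let $G$ be any graph on $U$, and let $r\ge3$. A function $f$ on injections is a clique sum if and only if $\square_{xy}f=0$ for all distinct non-adjacent $x,y$.*

We also need a way to lift a clique sum through a rectangle.

**Proposition 8.** *Let $U=L\sqcup\{v,k\}$, let $r\ge4$, and fix a graph on $L$. Suppose that $\tau\mapsto\square_{vk}f(\tau;a,a';b,b')$ is a clique sum on $L$ for all distinct $a,a',b,b'$. Then there is a function*
$$f_0=\sum_{K\text{ clique of }L}\phi_K(\sigma_K,\sigma_v,\sigma_k)\qquad\text{with}\qquad \square_{vk}f_0=\square_{vk}f .$$

To prove both results, we view signed measures on injections as sections of a vector bundle.

**Regularity.** Let $W$ be the complex vector space with a basis vector $e_a$ for each value $a$. Consider the projective space of nonzero linear forms $u$ on $W$, so that $H^0(\mathcal O(d))=\mathrm{Sym}^dW$. A vector bundle $\mathcal A$ is *$d$-regular* if $H^i(\mathcal A(d-i))=0$ for all $i>0$. We use the following facts (Lazarsfeld, 2004, Section 1.8).

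- **(R1)** Trivial bundles are $0$-regular. A $d$-regular bundle is $(d+1)$-regular. An extension of $d$-regular bundles is $d$-regular. A $0$-regular bundle is generated by its global sections.
- **(R2)** The tensor product of a $d$-regular bundle and an $e$-regular bundle is $(d+e)$-regular.

If $\mathcal A$ is $0$-regular, the long exact sequence shows that the kernel $\mathcal N$ of $H^0(\mathcal A)\otimes\mathcal O\to\mathcal A$ is $1$-regular. By (R2), $H^1(\mathcal N\otimes\mathcal B)=0$ for every $0$-regular $\mathcal B$. This gives:

- **(R3)** If $\mathcal A$ and $\mathcal B$ are $0$-regular, then $H^0(\mathcal A)\otimes H^0(\mathcal B)\to H^0(\mathcal A\otimes\mathcal B)$ is onto.

Let $R$ be the kernel of $W\otimes\mathcal O\to\mathcal O(1)$, with fiber $\ker u$. By the preceding argument, $R$ is $1$-regular. The space $H^0(R(1))=\ker(W\otimes W\to\mathrm{Sym}^2W)$ is spanned by the sections
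$$[a,a']=u(e_{a'})\,e_a-u(e_a)\,e_{a'} .$$

**The bundles of a graph.** For $S\subset U$, let $R_S=R^{\otimes S}\otimes W^{\otimes(U\setminus S)}$. This is a subbundle of the trivial bundle $W^{\otimes U}$. For a family $\mathcal S$ of one- and two-element subsets of $U$, put
$$I_{\mathcal S}=\sum_{S\in\mathcal S}R_S,\qquad E_{\mathcal S}=W^{\otimes U}/I_{\mathcal S}.$$

Near any point we can split $W=\ker u\oplus\mathbb Cw$ with $w$ fixed. Then $W^{\otimes U}$ is a direct sum indexed by the subsets $T\subset U$, where $T$ records the positions carrying $\ker u$. The bundle $R_S$ is the sum of the summands with $T\supset S$. In particular, $I_{\mathcal S}$ and $E_{\mathcal S}$ are vector bundles.

Suppose $S$ contains no member of $\mathcal S$, and let $\mathcal S/S=\{S'\setminus S:S'\in\mathcal S\}$, a family on $U\setminus S$. The same splitting shows that
$$R_S\cap I_{\mathcal S}=R^{\otimes S}\otimes I_{\mathcal S/S},\qquad (R_S+I_{\mathcal S})/I_{\mathcal S}\cong R^{\otimes S}\otimes E_{\mathcal S/S}.\tag{4.1}$$

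**Lemma 9.** *For every finite $U$ and every such family $\mathcal S$:*

1. *$E_{\mathcal S}$ is $0$-regular;*
2. *$I_{\mathcal S}$ is $2$-regular;*
3. *$H^0(I_{\mathcal S}(r))=\sum_{S\in\mathcal S}H^0(R_S(r))$ for all $r\ge3$.*

*Proof.* We prove (1) by induction on $|U|$. If $\mathcal S$ is empty, the bundle is trivial. If $\{x\}\in\mathcal S$, then $W/R=\mathcal O(1)$ gives $E_{\mathcal S}=E'(1)$, where $E'$ is a bundle of the same kind on $U\setminus\{x\}$.

Otherwise $\mathcal S$ consists of pairs. Choose $\{x,y\}\in\mathcal S$. By (4.1) there is an exact sequence
$$0\to R\otimes E_{\mathcal S/\{x\}}\to E_{\mathcal S}\to E_{\mathcal S\cup\{\{x\}\}}\to0 .$$
The quotient is $0$-regular by the singleton case. The family $\mathcal S/\{x\}$ contains $\{y\}$, so the subbundle is $R(1)\otimes E''$ for a bundle $E''$ of the same kind on $U\setminus\{x,y\}$. It is $0$-regular by (R2), and (1) follows.

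We prove (2) and (3) by induction on $|\mathcal S|$, the empty family being trivial. Remove a member $S$, leaving a family $\mathcal S'$. If $S$ contains a member of $\mathcal S'$, then $I_{\mathcal S}=I_{\mathcal S'}$ and we are done. Otherwise
$$I_{\mathcal S}/I_{\mathcal S'}\cong R^{\otimes S}\otimes E_{\mathcal S'/S}$$
is $2$-regular by (1) and (R2). This proves (2).

The surjection $R_S\to I_{\mathcal S}/I_{\mathcal S'}$ has kernel $R^{\otimes S}\otimes I_{\mathcal S'/S}$. This kernel is $4$-regular, so its twist by any $r\ge3$ has no $H^1$. Every section of $I_{\mathcal S}(r)$ is therefore a section of $R_S(r)$ plus a section of $I_{\mathcal S'}(r)$. This proves (3). ∎

**Signed measures as sections.** The space $W^{\otimes U}\otimes\mathrm{Sym}^rW$ of sections of $W^{\otimes U}(r)$ is graded by the number of occurrences of each value. The bundles above are invariant under rescaling the basis vectors, so their spaces of sections respect this grading.

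Call the component in which each value occurs once the *multilinear part*. It has a basis indexed by injections:
$$\sigma\ \longleftrightarrow\ \Bigl(\prod_{c\notin\sigma(U)}u(e_c)\Bigr)\bigotimes_{x\in U}e_{\sigma_x}.$$
We identify it with the complex measures $t$ on injections, paired with functions by $\sum_\sigma t(\sigma)f(\sigma)$. Taking real parts will return us to real functions. We need two observations.

*First*, let $\mathcal S$ be the set of non-edges of a graph. Then the multilinear part of $H^0(I_{\mathcal S}(r))$ is the annihilator of the clique sums.

To see this, contract with $u$ in all positions outside a set $K$. This kills the local summands with $T\not\subset K$ and is injective on the sum of the others. A set $T$ lies in no clique exactly when it contains a non-edge. Hence the fiber of $I_{\mathcal S}$ is the common kernel of these contractions over all cliques $K$. The contraction of a measure $t$ is
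$$\sum_\sigma t(\sigma)\Bigl(\prod_{c\notin\sigma(K)}u(e_c)\Bigr)\bigotimes_{x\in K}e_{\sigma_x}.$$
It vanishes for all $u$ exactly when the marginal of $t$ on $K$ is zero.

*Second*, for $r\ge2$, the multilinear part of $H^0(R_{\{x,y\}}(r))$ is spanned by the $xy$-rectangles, viewed as four-term measures.

Indeed, by (R3) this space of sections is spanned by products of $[a,a']$ in position $x$, $[b,b']$ in position $y$, basis vectors in the other positions, and a monomial of degree $r-2$. Each product is homogeneous for the grading. The multilinear ones are exactly the rectangles.

*Proof of Theorem 7.* Take multilinear parts in Lemma 9(3). The annihilator of the clique sums is then the span of the rectangles at non-edges. ∎

*Proof of Proposition 8.* Let $I_L\subset W^{\otimes L}$ be the bundle of the non-edges of $L$. Let $\mathcal X$ be the span of the $vk$-rectangles, and let $\mathcal Y$ be the annihilator of the functions of the form $f_0$. By the two observations, these are the multilinear parts of
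$$H^0(R\otimes R\otimes W^{\otimes L}(r))\qquad\text{and}\qquad H^0(W\otimes W\otimes I_L(r)).$$
Thus $\mathcal X\cap\mathcal Y$ is the multilinear part of $H^0\bigl(R(1)\otimes R(1)\otimes I_L(r-2)\bigr)$.

All three factors are $0$-regular, since $r\ge4$. By (R3), $\mathcal X\cap\mathcal Y$ is spanned by products $[a,a']\otimes[b,b']\otimes t$. Here the four values are distinct, and $t$ is a measure on injections of $L$ into the remaining values that annihilates clique sums.

By hypothesis, $f$ annihilates each such product. Hence $f\in(\mathcal X\cap\mathcal Y)^\perp=\mathcal X^\perp+\mathcal Y^\perp$, and we take $f_0$ to be the summand in $\mathcal Y^\perp$. ∎

## 5 Factorization on the symmetric group

A permutation has no spare values. However, the interaction across an edge should depend only on its endpoints and their common neighbors. If we can prove this, the values held by all other variables can serve as spares.

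**The interaction across an edge.** Let $G$ be roomy with at least one edge. Then
$$|Z(S)|\ge1\ \text{ if }|S|\le3,\qquad |Z(S)|\ge3\ \text{ if }|S|\le2,\qquad |Z(S)|\ge4\ \text{ if }|S|=1.\tag{5.1}$$
Under (b), this follows from $|Z(S)|\ge n-|S|(\Delta+1)$ and $\Delta\ge1$. Under (a), it follows because $Z(S)$ contains the disjoint union of $\{w\}$ and $Z(S\cup\{w\})$ for any $w\in Z(S)$.

Fix an edge $vk$. Let $L$ be the set of common neighbors of $v$ and $k$, and put
$$X=V\setminus(L\cup\{v,k\})=Z(v)\cup Z(k).$$
Call $(j,l)$ *admissible* if $j\in Z(k)$, $l\in Z(v)$, and $j,l$ are distinct and non-adjacent. Equivalently, the four vertices are distinct and $vk$ is the only edge between $\{v,j\}$ and $\{k,l\}$.

**Lemma 10.** *Let $F$ be a Markov function for $G$. There is a single function $g$ such that, for every $\sigma$ and every admissible $(j,l)$,*
$$D_{vj}D_{kl}F(\sigma)=g(\sigma_L;\sigma_v,\sigma_j;\sigma_k,\sigma_l).$$

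*Proof.* A *state* is a triple $(\sigma,j,l)$ with $(j,l)$ admissible. Its *data* are the five arguments of $g$ above. We allow two reversible moves:
$$(\sigma,j,l)\to(\sigma\pi,\pi^{-1}j,l)\quad(\pi\in S_{Z(k,l)}),\qquad (\sigma,j,l)\to(\sigma\pi,j,\pi^{-1}l)\quad(\pi\in S_{Z(v,j)}).$$
Both preserve the data. Both also preserve $D_{vj}D_{kl}F(\sigma)$, by Lemma 5(3) applied to $D_{kl}F$ and to $D_{vj}F$ respectively. It therefore suffices to connect any two states with the same data.

Any admissible pair can be moved to any other. Given $(j,l)$ and $(j',l')$, choose $j''\in Z(k,l,l')$ and pass through $(j'',l)$ and $(j'',l')$.

Two states with the same data and the same pair differ by a relabeling of the *free* values, meaning those held in $X\setminus\{j,l\}$. Fix a connected class of states, and let $\Gamma$ be the group of relabelings of free values that preserve it. Moves commute with relabelings. So a relabeling lies in $\Gamma$ as soon as it keeps one state inside the class.

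Call two free values *linked* if they are equal or their transposition lies in $\Gamma$. This is an equivalence relation. Two free values are linked if, in some state of the class, both are held in that state's set $Z(k,l)$. We must show that all free values are linked.

Fix a state and let $T=Z(k,l)\setminus\{j\}$. The values on $T$ are linked to each other. Take $x\in Z(k)\setminus\{j,l\}$ outside $T$, so that $x$ is adjacent to $l$. Choose $l'\in Z(v,j,x)$, which is different from $l$, and make the move $\pi=(l\,l')$. The value at $x$ stays in place, and $x\in Z(k,l')$. There are two cases.

- Suppose $Z(k,l,l')$ contains some $t\ne j$. Then $t\in T$, its value has not moved, and $t\in Z(k,l')$. So the values at $x$ and $t$ are linked.
- Otherwise $Z(k,l,l')=\{j\}$, so (a) fails and (b) holds. The sets $N[k],N[l],N[l']$ cover $n-1\ge3(\Delta+1)$ vertices and must be disjoint. Hence $l'\in T$, and its value has moved to $l\in Z(k,l')$. That value is linked to the value at $x$.

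Thus, in the original state, all values on $Z(k)\setminus\{j,l\}$ are linked. By symmetry, so are all values on $Z(v)\setminus\{j,l\}$. These two sets meet, because $|Z(v,k)|\ge3$. Hence $\Gamma$ contains every relabeling. ∎

**Lemma 11.** *There is a function $f$ on injections of $L\cup\{v,k\}$ with $g=\square_{vk}f$.*

*Proof.* Fix $\sigma_L$ and omit it from the notation. There remain $|X|+2\ge6$ values. The function $g$ is antisymmetric in each of its two pairs. Moreover, for five distinct values,
$$g(a,a';b,b')+g(a',a'';b,b')+g(a'',a;b,b')=0.\tag{5.2}$$
To see this, choose $l\in Z(v)$ and distinct $j,j'\in Z(k,l)$. Place $b,b'$ on $k,l$, distribute $a,a',a''$ over $v,j,j'$, and fix all other values. By Lemma 5(3), $D_{kl}F$ depends only on which of the three values is at $v$. So (5.2) telescopes. The same identity holds in the second pair.

By (5.2), we can write $g(a,a';b,b')=p_{bb'}(a)-p_{bb'}(a')$, with $p_{b'b}=-p_{bb'}$. The identity in the second pair shows that
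$$c(b,b',b'')=p_{bb'}(a)+p_{b'b''}(a)+p_{b''b}(a)$$
does not depend on $a\notin\{b,b',b''\}$.

The function $c$ is a $2$-cocycle on the simplex of remaining values: to check this on four values, take a fifth as $a$. A simplex is acyclic, so we can add constants to the $p_{bb'}$ to make $c=0$. For each $a$, the function $p_{bb'}(a)$ is then a $1$-cocycle on the values other than $a$. Hence $p_{bb'}(a)=f(a,b)-f(a,b')$ for some $f$. ∎

*Proof of Theorem 4.* We show that every Markov function $F$ is a clique sum, by induction on the number of edges. Lemma 6 is the base case.

Choose an edge $vk$ with $N[v]\ne N[k]$ if there is one. In that case $r=|X|\ge5$, since $Z(v)$ and $Z(k)$ are different sets of size at least four. If there is no such edge, $G$ is a disjoint union of cliques. We then choose any edge, so that $L$ is a clique and $r\ge4$. Let $g$ and $f$ be given by Lemmas 10 and 11.

*Step 1: for fixed $a,a',b,b'$, the function $g$ is a clique sum on $L$.* This is trivial if $L$ is a clique. Otherwise $g$ is a function on injections of $L$ with $r-2\ge3$ spare values. By Theorem 7, it suffices to show that $\square_{xy}g=0$ for distinct non-adjacent $x,y\in L$.

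Using (5.1), choose in turn
$$p\in Z(v,y),\qquad q\in Z(v,x,p),\qquad j\in Z(k)\setminus\{p,q\},\qquad l\in Z(v,j)\setminus\{p,q\}.$$
These are four distinct vertices of $X$. The pair $(j,l)$ is admissible, and $\{x,p\}$ is separated from $\{y,q\}$. The eight vertices involved are distinct, so
$$D_{xp}D_{yq}\,D_{vj}D_{kl}F=D_{vj}D_{kl}\,D_{xp}D_{yq}F=0 .$$
By Lemma 10, the left side is an $xy$-rectangle of $g$. Every such rectangle arises this way, because any two spare values can be placed at $p$ and $q$.

*Step 2: remove the edge.* Proposition 8 gives a function
$$F_0(\sigma)=\sum_{K\text{ clique of }L}\phi_K(\sigma_K,\sigma_v,\sigma_k)$$
whose $vk$-rectangles equal $g$. It is a clique sum for $G$, so $F-F_0$ is Markov for $G$. Also $D_{vj}D_{kl}(F-F_0)=0$ for every admissible $(j,l)$.

These are exactly the additional swap conditions created by deleting $vk$. So $F-F_0$ is Markov for the roomy graph $G-vk$, and it is a clique sum by induction. ∎

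**Corollary 12.** *Let $G$ be roomy with largest clique size $\omega$, and let $h$ be positive and Markov for $G$.*

1. *$h$ is a positive Markov random field on $\{1,\dots,n\}^V$ with graph $G$, conditioned on all values being distinct.*
2. *$h$ is the unique maximum entropy distribution with its clique marginals. In particular, it is determined by the Fourier coefficients $\hat h_\lambda$ with $\lambda_1\ge n-\omega$.*
3. *If the values are divided into classes and $h$ depends only on the class assigned to each variable, then the potentials can be chosen to depend only on classes.*

*Proof.* For (1), extend the functions $\phi_K$ arbitrarily to tuples with repeated values.

For (2), let $h'$ have the same clique marginals. Then $\sum h'\log h=\sum h\log h$, so the entropies satisfy $H(h)-H(h')=\mathrm{KL}(h'\|h)$. The stated Fourier coefficients determine all marginals of order $\omega$.

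For (3), average the clique sum over relabelings within classes. ∎

By part (2), bandlimiting at order $\omega$ loses no information about such a distribution, however peaked it is. Part (3) extends Theorem 4 to rankings with ties and to spin systems with fixed counts.

### 5.1 Near-independence and detection

**Near-independence.** Independence rarely holds exactly, so we next bound the effect of violating it. Let $\|F\|^2$ be the average of $F^2$ over all permutations, and let
$$Q(F)=\sum\|D_{ij}D_{kl}F\|^2 .$$
The sum is over ordered quadruples of distinct vertices with $\{i,j\}$ separated from $\{k,l\}$.

**Theorem 13.** *Let $G$ have maximum degree at most $\Delta$, and let $n\ge128(\Delta+1)^3$. For every $F$ there is a clique sum $F_0$ with*
$$\|F-F_0\|^2\le 2Q(F)/n^2 .$$

*Proof.* Decompose the functions orthogonally into irreducibles under permutations of the variables. The clique sums are spanned by the vectors invariant under $S_{V\setminus K}$ for some clique $K$. So both this space and $Q$ respect the decomposition. Also, subtracting a clique sum does not change $Q$.

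It therefore suffices to take a vector $f$ in an irreducible $\rho_\lambda$, orthogonal to all these invariant vectors, and prove that $Q(f)\ge n^2\|f\|^2/2$. Put $s=n-\lambda_1$. If $s\le1$, the invariant vectors span the irreducible and $f=0$.

*Case $s>n/2$.* The operators $P_{ij}=D_{ij}/2$ are orthogonal projections. By Frobenius' formula, the normalized character at a transposition is at most $(\lambda_1-1)/(n-1)<1/2$. So the average of the $P_{ij}$ is a scalar that is at least $1/4$.

For two independent uniform pairs, it follows that $\mathbb E\langle P_{ij}f,P_{kl}f\rangle\ge\|f\|^2/16$. The pairs fail to be separated with probability at most $4(\Delta+1)/n\le1/32$. When they are separated, the inner product equals $\|D_{ij}D_{kl}f\|^2/16$. Hence $Q(f)\ge n^2(n-1)^2\|f\|^2/2$.

*Case $2\le s\le n/2$.* By Young's rule, $\rho_\lambda$ occurs in the functions on $s$-tuples of distinct vertices, but not in those on $(s-1)$-tuples. Realize $f$ on $s$-tuples, with the sum-of-squares norm. Then $f$ sums to zero in each coordinate. It also vanishes on every tuple that forms a clique $K$, since the indicator of that tuple is $S_{V\setminus K}$-invariant.

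Choose an ordered pair of coordinates and fix the others. We obtain an $m\times m$ matrix $M$, where $m=n-s+2>n/2$. With its diagonal set to zero, all its row and column sums vanish. Write $M=M_0+M_1$, where $M_0$ is supported on non-edges and $M_1$ on edges. Let
$$\delta_{ijkl}=M_0(i,k)-M_0(j,k)-M_0(i,l)+M_0(j,l).$$

The sum of $\delta^2$ over all $m^4$ quadruples is $4m^2$ times the squared norm of the doubly centered version of $M_0$. Each row or column sum of $M_0$ is the negative of the corresponding sum of $M_1$, which has at most $\Delta$ terms. By Cauchy–Schwarz,
$$\sum_{\text{all}}\delta^2\ge4m^2\Bigl(\|M_0\|^2-\frac{2\Delta}{m}\|M_1\|^2\Bigr).$$

Call a quadruple *bad* if one of its four cells is an edge or lies on the diagonal. Then $\delta$ has at most three nonzero terms. A given non-edge, in a given corner, belongs to at most $3(\Delta+1)m$ bad quadruples. So the bad quadruples contribute at most $36(\Delta+1)m\|M_0\|^2\le2m^2\|M_0\|^2$.

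Every other quadruple with $\delta\ne0$ is separated, and there $\delta$ is a value of $D_{ij}D_{kl}f$. These quadruples contribute at least $2m^2\bigl(\|M_0\|^2-\frac{8\Delta}{n}\|M_1\|^2\bigr)$.

Summing over all choices of $M$ counts each term of $Q(f)$ at most once. Therefore
$$Q(f)\ge2m^2\sum_w f(w)^2\Bigl(\nu(w)-\frac{8\Delta}{n}e(w)\Bigr),$$
where $\nu(w)$ and $e(w)$ count the ordered non-edges and edges within the tuple $w$.

If $f(w)\neq0$, then $\nu(w)\ge2$. We always have $e(w)\le s\Delta$, and we have $\nu(w)\ge s$ when $s\ge\Delta+2$. For every $s$ it follows that $e(w)\le(\Delta+1)^2\nu(w)/2$. The expression in parentheses is thus at least $\nu(w)/2\ge1$, and $Q(f)\ge2m^2\|f\|^2\ge n^2\|f\|^2/2$. ∎

The order $n^{-2}$ is optimal. In $\rho_{(n-2,2)}$, which has dimension $n(n-3)/2$, the projection $P_{12}P_{34}$ has rank one. For the graph with no edges, Schur's lemma then gives $Q(f)=32(n-1)(n-2)\|f\|^2$ on this irreducible.

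**Detecting the graph.** Huang et al. (2009) use first-order marginals to propose independent sets, and note that this test is only necessary. Under a degree bound, marginals of bounded order determine the whole graph. The first step below adapts the neighborhood search of Bresler et al. (2008).

**Theorem 14.** *Let $\Delta\ge1$ and $n\ge6\Delta+4$. Suppose that $h$ is positive and Markov for some graph of maximum degree at most $\Delta$. Among such graphs there is a unique minimal one. It can be computed from the exact marginals of order $4\Delta+4$ in $n^{O(\Delta)}$ arithmetic operations.*

*Proof.* Let $G$ be any minimal such graph, and let $F=\log h$. For $A\supset\{i,j\}$, consider the odds of swapping $i$ and $j$ under the marginal $h_A$. If $A\supset N[i,j]$, Lemma 5(3) shows that these equal the odds under $h$.

Search for a set $A\supset\{i,j\}$ of size $2\Delta+2$ whose odds agree with those of every superset of size $4\Delta+4$. Any such set containing $N[i,j]$ passes this test. Conversely, a set that passes has a tested superset containing $N[i,j]$, so it gives the true odds. We thus obtain each $\exp(D_{ij}F)$ as a table on $2\Delta+2$ variables. From these tables we can decide whether any given $D_{vj}D_{kl}F$ is identically zero.

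Now fix $v\ne k$, and consider the $(n-2)(n-3)$ ordered pairs $(j,l)$ of other vertices. At least $(n-2-\Delta)(n-3-2\Delta)$ of them have no edge among $jk$, $vl$ and $jl$. This is a strict majority.

If $vk$ is a non-edge, all these pairs give zero. If $vk$ is an edge, they are admissible. The function $g$ of Lemma 10 is then nonzero by minimality, so none of these pairs gives zero. A majority vote therefore decides whether $vk$ is an edge. The vote depends only on $h$, which proves uniqueness. ∎

## 6 Examples: where factorization fails

**Three cliques.** Let $G$ be a disjoint union of three nonempty cliques, numbered $1,2,3$. If the values $1,2,3$ lie in different cliques, let $F(\sigma)$ be the sign of the resulting permutation. Otherwise let $F(\sigma)=0$.

Of any two separated pairs, one lies inside a single clique, and swapping it does not change $F$. So $F$ is Markov.

Now choose one vertex from each clique, and consider the six ways of placing $1,2,3$ on them with all other values fixed. Each clique potential depends on at most one of these three variables. Its signed sum over the six arrangements is therefore zero. The signed sum of $F$ is $6$, so $F$ is not a clique sum.

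Such a graph exists with maximum degree at most $\Delta$ whenever $3\le n\le3(\Delta+1)$. Taking $h\propto e^F$ and combining with Theorem 4 gives the exact threshold.

**Corollary 15.** *Let $n\ge3$. Positive Markov distributions on $S_n$ are Gibbs for every graph of maximum degree at most $\Delta$ if and only if $n>3(\Delta+1)$.*

With large cliques, every two vertices in this example have many common non-neighbors. So triples cannot be replaced by pairs in condition (a).

**A four-cycle with two spare values.** Let $G$ be the cycle $1,2,3,4$ together with isolated vertices $p,q$. Every three vertices have a common non-neighbor. Put $z_i=\mathbb 1\{\sigma_i\le3\}$, and let
$$s_1=z_1+z_3,\quad s_2=z_2+z_4,\quad s_3=z_p+z_q,\qquad F=(s_1-s_2)(s_2-s_3)(s_3-s_1).$$

We have $D_{pq}F=0$. Up to symmetry, the only remaining swap condition is $D_{1p}D_{3q}F=0$. It is automatic unless $z_1\ne z_p$ and $z_3\ne z_q$. In that case $s_2=1$ and $s_3=2-s_1$, so $F=-2(s_1-1)^3=-2(s_1-1)$. This is additive in $z_1$ and $z_3$. Hence $F$ is Markov.

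The cliques have at most two vertices, so $D_{12}D_{3p}D_{4q}$ annihilates every clique sum. Applied to $F$ at $z_1=z_3=z_4=0$, it gives $12$. So two common non-neighbors cannot be replaced by one in condition (a).

Finally, $F$ depends only on the injection of the cycle into the six values, and its rectangles at non-edges vanish. So Theorem 7 fails for $r=2$.

## 7 Conclusion

For positive distributions and roomy graphs, mutual exclusivity does not break the link between conditional independence and factorization. The degree threshold $n>3(\Delta+1)$ is exact. For injections, three spare values are exactly what is needed to cover all graphs. Under stronger degree restrictions, the factorization is stable and the graph can be read from low-order marginals.

We have not classified all graphs for which factorization holds. Roominess is not necessary, as the complete graph shows. Our results also concern representation and detection, and make no claim about the cost of inference. A full classification, and a version for distributions with zeros, are natural next questions.
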